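\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\title{Optimizing the CVaR to a Local Maximum\\ with One Sample per Step}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Conditional Value at Risk (CVaR) of a reward whose distribution depends on a parameter is commonly maximized with likelihood-ratio gradients. The convergence theorem of Tamar, Glassner and Mannor for this method requires a reward density and growing batches, and its argument does not exclude saddle points. We prove that a slightly perturbed gradient method, using one sample per step and one step size, converges almost surely to local maxima. For an arbitrary bounded reward, this holds with polynomial step sizes for almost every risk level and linear perturbation of the objective. For a finitely valued reward and an analytic parameterization, it holds with logarithmic step sizes for the exact objective at every risk level, however degenerate its saddle points are. We also prove a Sard theorem for the CVaR. It implies that the original algorithm approaches the stationary set for any bounded reward and any batch sizes tending to infinity. As an application, we obtain a local optimality guarantee for softmax policies in finite episodic problems such as Tetris.
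\end{abstract}

\section{Introduction}

The CVaR at level $\alpha$ of a random reward $R$ is the average of the worst $\alpha$-fraction of its outcomes. In reinforcement learning (RL) and related domains, a parameter $\theta$ controls the distribution of $R$, and the CVaR has to be maximized from simulated outcomes. \citet{tgm} derived a likelihood-ratio formula for its gradient, estimated it from a batch of $n_i$ samples at iteration $i$, and proposed the projected stochastic gradient method \texttt{CVaRSGD}. Their main result (Theorem 5 there) asserts almost sure convergence to the asymptotically stable equilibria of the gradient flow, that is, to local optima.

That theorem leaves three problems. First, it needs a reward density that is continuous and positive at the $\alpha$-quantile. This excludes discrete rewards, including those of the Tetris experiment in the same paper. Second, the batches must grow fast enough to make the weighted biases summable. Third, the underlying ODE argument does not distinguish maxima from other stationary points. Appendix~\ref{app:example} gives a model that meets every hypothesis of the theorem and in which the iterates remain at a minimum.

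In this work we address all three. We keep the quantile estimate as an extra coordinate and update it together with $\theta$, from a single sample. Unless the sampling noise is already nondegenerate, we add an arbitrarily small random vector to the gradient estimate. Theorem~\ref{thm:main} shows that, almost surely:
\begin{itemize}
\item For \emph{any} bounded reward and a smooth parameterization, all limit points are stationary.
\item For \emph{any} bounded reward, and almost every level $\alpha$ and linear perturbation of the objective, step sizes $i^{-\gamma}$ with $0<\gamma<1$ give convergence to a \emph{strict local maximum}. The squared distance after $i$ samples is $O(i^{-\gamma}\log i)$.
\item For finitely valued rewards with analytic probabilities, and more generally for subanalytic problems, step sizes of order $1/(\log i\,\log\log i)$ make \emph{every limit point a local maximum of the exact CVaR}. No genericity or strict-saddle condition is needed.
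\end{itemize}
Theorem~\ref{thm:batch} proves the first statement for the unmodified \texttt{CVaRSGD} as well, with any $n_i\to\infty$. In exchange for dropping the density assumptions, we take the parameter set to be convex and ask for more derivatives in $\theta$. Both are under the designer's control, and softmax policies have the required derivatives.

\paragraph{Related Work}
The extra coordinate comes from the variational formula of \citet{ru}, and the update itself is not new. \citet{bfp} estimate the quantile by stochastic approximation. \citet{prashanth} and \citet{chow} combine such an update with policy gradients on several time scales, and analyze it by the ODE method. \citet{lee} bound the time needed to reach an approximate stationary point, and \citet{parmas} study gradient estimators for order-statistic approximations of the CVaR. Our subject is which stationary points can occur as limits.

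The classical theorems on avoidance of traps \citep{pemantle,bd,rt} treat linearly unstable equilibria of a smooth field. The strongest nonsmooth results that we know are those of \citet{ddj} and \citet{bhs}. They show that perturbed subgradient methods avoid strict saddles lying on a smooth \emph{active manifold}. This gives convergence to local minimizers for generic linear perturbations of definable weakly convex functions, and so covers the convergence claim in our second statement when the problem is definable. A general reward distribution provides neither definability nor an active manifold, and our proof uses neither. In the subanalytic case, our third statement removes the linear perturbation.

Less is known about degenerate saddles. In one dimension they can attract the iterates with positive probability under polynomial step sizes \citep{karatapanis}. For smooth objectives and a constant step size, \citet{azizian} show that non-minimizing critical sets have exponentially small stationary probability. Annealing methods \citep{kushner,gm} keep enough noise to leave local optima, and aim at global optima in probability. We are not aware of an earlier almost sure theorem that excludes all degenerate saddles for stochastic gradient descent in several dimensions, even for analytic objectives.

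\section{A CVaR Gradient Formula for Arbitrary Rewards}\label{sec:formula}

In this section we write the CVaR problem in a form that needs no reward density. We then describe its critical points.

Let $X$ be an outcome in an arbitrary measurable space, with density $p(x;\theta)>0$, $\theta\in\R^k$, relative to a fixed $\sigma$-finite measure. The reward $R$ is a measurable function of $X$, and $S=\nabla_\theta\log p(X;\theta)$ is the score. We write $|\cdot|$ for the Euclidean norm.

\begin{assumption}\label{as:basic}
$|R|\le b$. For every $x$, the function $p(x;\cdot)$ is $C^2$, with $|\nabla p|\le Bp$ and $\|\nabla^2p\|\le Bp$.
\end{assumption}

The law of $R$ may have atoms, gaps and a singular part. The assumption gives $p(x;\theta')\le e^{B|\theta'-\theta|}p(x;\theta)$, which justifies differentiation under the integral sign throughout.

Fix $\alpha\in(0,1)$ and a nonempty compact convex set $\Theta\subset\R^k$, with normal cone $N_\Theta(\theta)$. We maximize over $\Theta$ the function
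\[
\Phi(\theta)=\frac1\alpha\int_0^\alpha F_\theta^{-1}(u)\,du+\ip a\theta ,
\]
where $F_\theta^{-1}$ is the quantile function of $R$. The first term is the CVaR. The fixed vector $a\in\R^k$ serves only to state genericity results, and may otherwise be taken to be zero.

\subsection{The Lifted Objective}

By \citet{ru}, $\Phi(\theta)=\max_v\Psi(\theta,v)$, where
\[
\Psi(\theta,v)=v-\alpha^{-1}\Lambda(\theta,v)+\ip a\theta,\qquad \Lambda(\theta,v)=\E^\theta(v-R)_+ .
\]
The maximizers form the interval of $\alpha$-quantiles
\[
I(\theta)=\{v:\prob^\theta(R<v)\le\alpha\le\prob^\theta(R\le v)\}\subset[-b,b].
\]
Write $z=(\theta,v)$ and $\cZ=\Theta\times[-b,b]$, and define
\begin{align}
G(\theta,v)&=\nabla_\theta\Psi(\theta,v)=a-\alpha^{-1}\E^\theta[S(v-R)_+],\notag\\
\Delta(z,X)&=\big(a-\alpha^{-1}S(v-R)_+,\ \ 1-\alpha^{-1}\mathbf 1_{R<v}\big).\label{eq:Delta}
\end{align}
Let $f=-\Psi$ on $\cZ$ and $f=+\infty$ elsewhere. Recall that $f$ is \emph{$\rho$-weakly convex} if $f+\frac\rho2|\cdot|^2$ is convex. Its subdifferential $\partial f(z)$ then consists of the vectors $h$ such that
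\begin{equation}\label{eq:subgrad}
f(z')\ge f(z)+\ip h{z'-z}-\tfrac\rho2|z'-z|^2\qquad\text{for all }z'\in\cZ .
\end{equation}
This set does not change if $\rho$ is increased. A point $z\in\cZ$ is \emph{critical} if $0\in\partial f(z)$, and $\cC$ denotes the compact set of critical points.

\begin{proposition}\label{prop:lift}
Let Assumption~\ref{as:basic} hold. Then $f$ is weakly convex, and $-\E^\theta\Delta(z,X)\in\partial f(z)$ for all $z\in\cZ$. Moreover, $(\theta,v)\in\cC$ if and only if $v\in I(\theta)$ and $G(\theta,v)\in N_\Theta(\theta)$.
\end{proposition}

\begin{proof}
The function $\Lambda$ is convex in $v$, and $\|\nabla^2_\theta\Lambda\|\le2bB$ on $\cZ$. The probability of any event is $B$-Lipschitz in $\theta$. Hence
\begin{align*}
\Lambda(z')&\ge\Lambda(\theta',v)+\prob^{\theta'}(R<v)(v'-v)\\
&\ge\Lambda(z)+\ip{\nabla_\theta\Lambda(z)}{\theta'-\theta}+\prob^\theta(R<v)(v'-v)-(b+1)B|z'-z|^2 .
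\end{align*}
This is \eqref{eq:subgrad} with $h=-\E^\theta\Delta(z,X)$ and $\rho=2(b+1)B/\alpha$. Since it holds at every $z\in\cZ$, the function $f$ is $\rho$-weakly convex.

If $z$ is critical, varying $v$ alone in \eqref{eq:subgrad} and using convexity gives $v\in I(\theta)$. Varying $\theta$ alone gives $G(z)\in N_\Theta(\theta)$. Conversely, $G$ is Lipschitz in $v$, so these two conditions imply
\[
\Psi(z')\le\Psi(\theta,v')+\ip{G(\theta,v')}{\theta'-\theta}+O(|\theta'-\theta|^2)\le\Psi(z)+O(|z'-z|^2).\qedhere
\]
\end{proof}

We call $\theta$ \emph{stationary} if $(\theta,v)\in\cC$ for some $v$. For $v\in I(\theta)$ the function $\Phi-\Psi(\cdot,v)$ is minimized at $\theta$, so $\nabla\Phi(\theta)=G(\theta,v)$ wherever $\Phi$ is differentiable. This recovers the formula of \citet{tgm}, and shows that stationarity has its usual meaning in their setting.

\subsection{The Critical Set}

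Convergence proofs for stochastic approximation typically need the critical values to have empty interior. For nonsmooth functions this is known under definability, or for selections from suitable countable families of smooth functions \citep{bdd}. Neither description applies to a general reward. Nevertheless, smoothness in $\theta$ alone is enough.

\begin{assumption}\label{as:smooth}
The set $\Theta$ has a $C^\infty$ boundary. For every $x$, the function $p(x;\cdot)$ is $C^{2k+3}$, and its partial derivatives up to that order are bounded in absolute value by a fixed multiple of $p(x;\theta)$.
\end{assumption}

\begin{proposition}\label{prop:sard}
Let Assumptions~\ref{as:basic} and \ref{as:smooth} hold. Then $f(\cC)$ has Lebesgue measure zero.
\end{proposition}

We next introduce the two situations in which we prove local optimality. A critical point $z^*$ is \emph{nondegenerate} if there is $\eta>0$ such that
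\[
|h|\ge\eta|z-z^*|\qquad\text{for all }z\in\cZ\text{ near }z^*\text{ and all }h\in\partial f(z).
\]
This property is also known as strong metric subregularity. At an interior point where $\Psi$ is $C^2$, it says that the Hessian is invertible. It is generic for every reward distribution.

\begin{proposition}\label{prop:generic}
Let Assumption~\ref{as:basic} hold. For Lebesgue-almost every $(\alpha,a)\in(0,1)\times\R^k$, all critical points are nondegenerate.
\end{proposition}

Propositions~\ref{prop:sard} and \ref{prop:generic} are proved in Appendices~\ref{app:sard} and \ref{app:generic}.

Finally, we call the problem \emph{tame} if the graph of $\Psi$ over $\cZ$ is subanalytic. For example, suppose that $\Theta$ is a ball or a polytope, and that $R$ takes finitely many values $R_j$ with probabilities $p_j(\theta)$ that are real analytic. Then $\Lambda=\sum_jp_j(\theta)(v-R_j)_+$, and the problem is tame for every $\alpha$ and $a$. A tame problem may have kinks, plateaus, and saddles of arbitrarily high order.

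\section{A One-Sample Gradient Algorithm}

Proposition~\ref{prop:lift} says that a single outcome gives an unbiased subgradient of $f$. No empirical quantile is needed, so there is no bias to be reduced by enlarging the batch. Let $\Gamma$ be the Euclidean projection onto $\cZ$.

\begin{algorithm}[ht]
\caption{One-sample CVaR ascent}\label{alg}
1: \textbf{Given:} a point $z_1=(\theta_1,v_1)\in\cZ$, step sizes $\eps_i>0$, and a number $\sigma\ge0$.

2: For $i=1,2,\dots$, draw $X_i\sim p(\cdot\,;\theta_i)$ and an independent uniform $\zeta_i\in\{-1,1\}^{k+1}$, and set
\[
z_{i+1}=\Gamma\big(z_i+\eps_i(\Delta(z_i,X_i)+\sigma\zeta_i)\big),\qquad\text{with $\Delta$ as in \eqref{eq:Delta}}.
\]
\end{algorithm}

The iterates cannot leave a critical point at which the update vanishes identically. We therefore need a condition on the noise.

\begin{assumption}\label{as:noise}
There is $\sigma_0>0$ such that the covariance matrix of $\Delta(z,X)+\sigma\zeta$ is at least $\sigma_0^2$ times the identity, for all $z\in\cZ$ in a neighborhood of $\cC$.
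\end{assumption}

Assumption~\ref{as:noise} holds whenever $\sigma>0$. It also holds with $\sigma=0$ if $R$ has no atoms and, at every critical point, the conditional law of $S(v-R)$ given $R<v$ is not supported on an affine hyperplane. In that case the covariance is continuous in $z$ and nonsingular on $\cC$.

\section{CVaR Optimization}

We now state the main result. Local maxima are understood relative to $\Theta$, and $\bar\eps>0$ is an arbitrary constant.

\begin{theorem}\label{thm:main}
Consider Algorithm~\ref{alg}, from any initial point, and let Assumption~\ref{as:basic} hold.
\begin{enumerate}
\item[(i)] Suppose that $f(\cC)$ has empty interior, as it does under Assumption~\ref{as:smooth}. Let $\eps_i$ be nonincreasing, with $\sum_i\eps_i=\infty$ and $\eps_i\log i\to0$. Then, almost surely, $\Phi(\theta_i)$ converges and every limit point of $(z_i)$ is critical.
\item[(ii)] Let Assumption~\ref{as:noise} hold, and suppose that all critical points are nondegenerate, as they are for almost every $(\alpha,a)$. Let $\eps_i=\bar\eps\, i^{-\gamma}$ with $0<\gamma<1$. Then, almost surely, $\theta_i$ converges to a strict local maximum $\theta^*$ of $\Phi$, and
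\[
|\theta_i-\theta^*|^2=O(i^{-\gamma}\log i).
\]
\item[(iii)] Let Assumption~\ref{as:noise} hold, and suppose that the problem is tame. Let
\[
\eps_i=\frac{\bar\eps}{\log(i+2)\,\log\log(i+2)} .
\]
Then, almost surely, $\Phi(\theta_i)$ converges and every limit point of $(\theta_i)$ is a local maximum of $\Phi$.
\end{enumerate}
\end{theorem}

Part (i) includes all nonincreasing step sizes with $\sum_i\eps_i=\infty$ and $\sum_i\eps_i^2<\infty$. In part (ii) the limit is an isolated stationary point and a strict local maximum. It is therefore asymptotically stable for the gradient flow, which is the property sought by \citet{tgm}.

The proof is given in Appendix~\ref{app:main}, and runs as follows. Suppose that the iterates approach a critical set on which $f=c$. Then the Moreau envelope of $f$ must eventually stay above a floor slightly below $c$, because a deeper excursion has a fixed chance of ruling out this convergence. If the critical set contains a point that is not a local minimizer of $f$, we construct a chain of small balls that leads below the floor. The noise carries the iterates along this chain with probability bounded below in case (ii), and with probability $i^{-o(1)}$ in case (iii). In both cases this happens infinitely often, which is a contradiction.

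The argument uses only weak convexity and bounded, unbiased subgradient estimates with nondegenerate covariance. Its conclusions about local minimizers of $f$ thus hold for the projected stochastic subgradient method on any continuous weakly convex function over a compact convex set, given such estimates.

Proposition~\ref{prop:sard} also improves the analysis of the original algorithm. With $a=0$, \texttt{CVaRSGD} draws $n_i$ independent pairs $(R_l,S_l)$ under $\theta_i$, lets $\tilde v_i$ be the $\lceil\alpha n_i\rceil$-th smallest reward, and sets
\begin{equation}\label{eq:batch}
\theta_{i+1}=\Gamma_\Theta\big(\theta_i+\eps_i\hat G_i(\tilde v_i)\big),\qquad
\hat G_i(v)=-\frac1{\alpha n_i}\sum_{l=1}^{n_i}S_l(v-R_l)_+ ,
\end{equation}
where $\Gamma_\Theta$ is the projection onto $\Theta$.

\begin{theorem}\label{thm:batch}
Let $a=0$ and let Assumptions~\ref{as:basic} and \ref{as:smooth} hold. Suppose that $\sum_i\eps_i=\infty$, $\sum_i\eps_i^2<\infty$, and $n_i\to\infty$ at any rate. Then, almost surely, $\Phi(\theta_i)$ converges and every limit point of the iteration \eqref{eq:batch} is stationary.
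\end{theorem}

This requires no reward density, no differentiability of $\Phi$, and no summability of the biases. The proof is in Appendix~\ref{app:batch}.

\section{Application to Reinforcement Learning}

Consider a Markov decision process with finite state and action spaces, in which an episode lasts at most $H$ steps. The immediate rewards are bounded and otherwise have arbitrary distributions. The outcome $X$ is the trajectory, and $R$ is its total reward. The policy $\pi_\theta$ is a softmax of linear functions of $\theta$, with features that may depend on the state and action history. The score $S$ is the sum of $\nabla\log\pi_\theta$ along the trajectory, so Algorithm~\ref{alg} does not use the transition probabilities.

\begin{corollary}\label{cor:rl}
In this setting let $\Theta$ be a closed ball, and run Algorithm~\ref{alg} with any $\sigma>0$ and one episode per step.
\begin{enumerate}
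\item[(a)] For almost every $(\alpha,a)$, the step sizes of Theorem~\ref{thm:main}(ii) give almost sure convergence to a strict local maximum of $\Phi$.
\item[(b)] Suppose that the rewards take finitely many values, and let $a=0$. For every $\alpha$ and every choice of features, the step sizes of Theorem~\ref{thm:main}(iii) ensure that almost surely all limit points are local maxima of the CVaR.
\end{enumerate}
\end{corollary}

\begin{proof}
Take the law of the trajectory under $\pi_0$ as the reference measure. Then $p(x;\theta)$ is a product of at most $H$ ratios $\pi_\theta/\pi_0$, and only finitely many such products occur. Each is analytic, and its logarithm has bounded derivatives of every positive order. Hence Assumptions~\ref{as:basic} and \ref{as:smooth} hold, and in case (b) the problem is tame. Assumption~\ref{as:noise} holds because $\sigma>0$. Now apply Proposition~\ref{prop:generic} and Theorem~\ref{thm:main}.
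\end{proof}

The Tetris problem of \citet{tgm} has a softmax policy, integer scores and a limit of 1000 steps. It falls under part (b).

\section{Conclusion and Future Work}

We showed that one sample per step suffices to reach local maxima of the CVaR almost surely. This holds generically for every bounded reward, and without exception for tame problems. We also removed the density and bias conditions from the stationarity guarantee for \texttt{CVaRSGD}.

Several questions remain. For problems that are both degenerate and not tame, for the step sizes $1/i$, and for the batch algorithm, we prove only stationarity. Part (iii) of Theorem~\ref{thm:main} gives no rate, and allows the iterates to move within a connected set of local maxima. It would be interesting to find the fastest decay of the step sizes for which that part remains true.

\appendix

\section{Proof of Proposition \ref{prop:sard}}\label{app:sard}

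In the appendices, $C$ and $\eta$ denote positive constants that may change from line to line.

We use the quantitative Sard theorem of \citet{yomdin} in the following form. Let $A$ be a $C^q$ function on a closed ball in $\R^d$, and let $0<t\le1$. Then the set $\{A(y):|\nabla A(y)|\le t\}$ can be covered by $Ct^{-d/q}$ intervals of length $t$. Here $C$ depends only on $d$, $q$, the ball, and a bound on the $C^q$ norm of $A$.

Put $q=2k+3$ and fix a small $\delta>0$. Merging a uniform grid with quantiles of $R$ under $\theta=0$, we obtain points $-b=v_0<\dots<v_J=b$ such that
\[
J\le C/\delta,\qquad v_{j+1}-v_j\le\delta,\qquad \prob^0(v_j<R<v_{j+1})\le\delta .
\]
By Assumption~\ref{as:basic}, $\prob^\theta(v_j<R<v_{j+1})\le C\delta$ for all $\theta\in\Theta$. Define
\[
A_j(\theta,s)=(1-s)\Psi(\theta,v_j)+s\Psi(\theta,v_{j+1}).
\]
By Assumption~\ref{as:smooth}, on any fixed ball the $C^q$ norms of these functions are bounded independently of $j$ and $\delta$.

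Let $(\theta,v)\in\cC$. By Proposition~\ref{prop:lift}, $\theta$ is a critical point either of $\Psi(\cdot,v)$ or of its restriction to $\partial\Theta$. The points with $v\in\{v_0,\dots,v_J\}$ therefore contribute a null set of values, by the classical Sard theorem.

Otherwise $v=(1-s)v_j+sv_{j+1}$ for some $j$ and some $0<s<1$. The function $u\mapsto(u-R)_+$ is affine on $[v_j,v_{j+1}]$ unless $v_j<R<v_{j+1}$. In the latter case it differs from its linear interpolant by at most $\delta$. Consequently
\[
|A_j(\theta,s)-\Psi(\theta,v)|+|\nabla_\theta A_j(\theta,s)-G(\theta,v)|\le C\delta^2 .
\]
Since $v\in I(\theta)$, the number $\alpha$ lies between $\prob^\theta(R\le v_j)$ and $\prob^\theta(R<v_{j+1})$. So does $\prob^\theta(R\le u)$ for $v_j<u<v_{j+1}$. Hence
\[
|\partial_sA_j(\theta,s)|=\frac1\alpha\Big|\int_{v_j}^{v_{j+1}}\big(\alpha-\prob^\theta(R\le u)\big)\,du\Big|\le C\delta^2 .
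\]
Thus $\Psi(\theta,v)$ is within $C\delta^2$ of a value taken by $A_j$, or by its restriction to $\partial\Theta\times[0,1]$, at a point where the gradient has norm at most $C\delta^2$.

Apply Yomdin's theorem with $t=C\delta^2$, on a ball containing $\Theta\times[0,1]$ and in finitely many fixed charts covering $\partial\Theta\times[0,1]$. Summing over $j$, the measure of $f(\cC)$ is at most
\[
C\,\delta^{-1}\,\delta^{-2(k+1)/q}\,\delta^2=C\delta^{1/q}.
\]
Letting $\delta\to0$ completes the proof.\qed

\section{Proof of Proposition \ref{prop:generic}}\label{app:generic}

We first recall the Moreau envelope, which is also the main tool of Appendix~\ref{app:main}. Let $\lambda=1/(2\rho)$, and for $y\in\R^{k+1}$ put
\[
\varphi(y)=\min_z\Big\{f(z)+\frac{|z-y|^2}{2\lambda}\Big\}.
\]
The minimizer $P(y)$ is unique, and $\varphi$ is $C^1$ with $\nabla\varphi(y)=(y-P(y))/\lambda$ \citep[see, e.g.,][]{dd}. The optimality condition gives
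\begin{equation}\label{eq:moreau}
\nabla\varphi(y)\in\partial f(P(y)),\qquad h\in\partial f(z)\iff\nabla\varphi(z+\lambda h)=h .
\end{equation}
Adding two instances of \eqref{eq:subgrad} yields
\begin{equation}\label{eq:mono}
\ip{h-h'}{z-z'}\ge-\rho|z-z'|^2\qquad\text{for }h\in\partial f(z),\ h'\in\partial f(z').
\end{equation}
It follows that $P$ is $2$-Lipschitz and that $\nabla\varphi$ is $L$-Lipschitz with $L=3/\lambda$. We also have $\varphi\le f$ and $f(P(y))=\varphi(y)-\frac\lambda2|\nabla\varphi(y)|^2$. The zeros of $\nabla\varphi$ are exactly the points of $\cC$, and $\varphi=f$ there.

To prove the proposition we parameterize the graph of the subdifferential by a Lipschitz map. This device goes back to Minty; see \citet{dl} for a related genericity result. Let $f_0=\Lambda$ on $\cZ$ and $f_0=+\infty$ elsewhere. This function is weakly convex and does not depend on $(\alpha,a)$. Moreover $\alpha f=f_0-\ip u\cdot$, where $u=(\alpha a,\alpha)$.

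Let $T$ be the gradient of the envelope of $f_0$, formed with its own parameter $\lambda_0$. It is a Lipschitz map of $\R^{k+1}$ to itself. The set where $T$ is not differentiable is null by Rademacher's theorem, so its image is null. The set where the derivative is singular has null image by the area formula. Hence, for almost every $u$, the map $T$ has an invertible derivative at every point of $T^{-1}(u)$.

Fix such a $u$, and let $z^*$ be critical, so that $u\in\partial f_0(z^*)$. If $h\in\partial f_0(z)$ and $(z,h)$ is close to $(z^*,u)$, then \eqref{eq:moreau} gives
\[
|h-u|=|T(z+\lambda_0h)-T(z^*+\lambda_0u)|\ge\eta\big(|z-z^*|-\lambda_0|h-u|\big).
\]
Thus $|z-z^*|\le C|h-u|$. If $h$ is not close to $u$, this bound holds trivially. So $z^*$ is nondegenerate. Finally, $(\alpha,a)\mapsto u$ is a diffeomorphism onto an open set, so the exceptional pairs $(\alpha,a)$ form a null set.\qed

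\section{Proof of Theorem \ref{thm:main}}\label{app:main}

Let $\cF_i$ be the history before $X_i$ and $\zeta_i$ are drawn. By Proposition~\ref{prop:lift}, there is a constant $M$ such that
\[
z_{i+1}=\Gamma\big(z_i-\eps_i(h_i+\xi_i)\big),\qquad h_i\in\partial f(z_i),\qquad \E[\xi_i\mid\cF_i]=0,
\]
where $h_i$ is $\cF_i$-measurable, $|\xi_i|\le M$ and $|h_i+\xi_i|\le M$. Since $\Gamma$ is nonexpansive, for every $w\in\cZ$ we have
\begin{equation}\label{eq:step}
|z_{i+1}-w|^2\le|z_i-w|^2-2\eps_i\ip{h_i+\xi_i}{z_i-w}+M^2\eps_i^2 .
\end{equation}
Write $g_i=\nabla\varphi(z_i)$ and $C_0=M^2/(2\lambda)$. Note that the step sizes in (ii) and (iii) satisfy the conditions in (i).

\subsection{Descent, and Proof of Part (i)}

The next lemma is a pathwise form of the envelope inequality of \citet{dd}. The role of the condition $\eps_i\log i\to0$ is classical \citep{benaim}.

\begin{lemma}\label{lem:descent}
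There are random variables $W_i\ge0$ such that, for all $j\ge i$,
\begin{equation}\label{eq:descent}
\varphi(z_j)\le\varphi(z_i)-\sum_{l=i}^{j-1}\eps_l\Big(\frac{|g_l|^2}4-C_0\eps_l\Big)+W_i ,
\end{equation}
and $\prob(W_i>t\mid\cF_i)\le\exp(-t/(2M^2\eps_i))$ for $t>0$. In particular, almost surely $W_i\le4M^2\eps_i\log i$ for all large $i$.
\end{lemma}

\begin{proof}
Take $w=P(z_l)$, so that $z_l-w=\lambda g_l$ and $g_l\in\partial f(w)$. By \eqref{eq:mono}, $\ip{h_l}{g_l}\ge(1-\rho\lambda)|g_l|^2=|g_l|^2/2$. By \eqref{eq:step},
\[
\varphi(z_{l+1})\le f(w)+\frac{|z_{l+1}-w|^2}{2\lambda}\le\varphi(z_l)-\frac{\eps_l}2|g_l|^2-\eps_l\ip{g_l}{\xi_l}+C_0\eps_l^2 .
\]
Hence \eqref{eq:descent} holds with
\[
W_i=\sup_{j\ge i}Q_j,\qquad Q_j=-\sum_{l=i}^{j-1}\eps_l\big(\ip{g_l}{\xi_l}+|g_l|^2/4\big).
\]
Since $\eps_l\le\eps_i$, Hoeffding's lemma shows that $\exp(Q_j/(2M^2\eps_i))$ is a supermartingale started at $1$. The maximal inequality gives the tail bound, and the Borel--Cantelli lemma gives the last claim.
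\end{proof}

We now prove (i), working on the almost sure event $W_i\to0$. Suppose that $\varphi(z_i)$ does not converge. Since $f(\cC)$ is compact with empty interior, some interval $[c_1,c_2]$, $c_1<c_2$, lies strictly between the lower and upper limits and misses $f(\cC)$. By compactness, $|\nabla\varphi|$ is bounded below on $\cZ\cap\varphi^{-1}[c_1,c_2]$. The increments of $\varphi(z_i)$ tend to zero. So there are arbitrarily large $i<j$ with
\[
\varphi(z_i)\le c_1+o(1),\qquad \varphi(z_l)\in[c_1,c_2]\ \text{ for } i\le l<j,\qquad \varphi(z_j)>c_2 .
\]
This contradicts \eqref{eq:descent}. Thus $\varphi(z_i)$ converges.

Next suppose that $|g_i|\ge\delta>0$ for arbitrarily large $i$. Then $|g_l|\ge\delta/2$ as long as $\eps_i+\dots+\eps_{l-1}\le\delta/(2LM)$. By \eqref{eq:descent}, $\varphi$ decreases by at least $\eta\delta^3-o(1)$ over this period, which contradicts its convergence. So $g_i\to0$, and every limit point is critical. At a critical point $(\theta,v)$ we have $\Phi(\theta)=-\varphi(\theta,v)$, so $\Phi(\theta_i)$ converges too. This proves (i).

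\subsection{Steering the Iterates}

The following lemma replaces the stable manifold used in earlier proofs of trap avoidance. Its test function is the exponential barrier familiar from Hopf's lemma. Only the one-sided bound \eqref{eq:step} is needed, so kinks and projections cause no difficulty.

\begin{lemma}\label{lem:steer}
Let Assumption~\ref{as:noise} hold. There are constants $\beta\ge1$ and $r_0>0$ with the following property. Let $\sqrt\eps\le r\le r_0$. Let $w\in\cZ$ satisfy $\dist(w,\cC)\le r_0$, and let $h\in\partial f(w)$ satisfy $\lambda|h|\le2r$. Put $n=\lceil16\beta/\eps\rceil$. Suppose that, at a stopping time $i$, we have $|z_i-w|\le2r$ and $\eps_i,\dots,\eps_{i+n}\in[\eps/2,\eps]$. Then
\[
\prob\big(|z_l-w|\le r\text{ for some }l\in[i,i+n]\ \big|\ \cF_i\big)\ge\exp(-8\beta r^2/\eps).
\]
\end{lemma}

\begin{proof}
Let $V_l=\exp(-\beta|z_l-w|^2/\eps)$, and suppose that $r<|z_l-w|<4r$. By \eqref{eq:mono}, $-\ip{h_l}{z_l-w}\le4r|h|+16\rho r^2$. Since $\eps\le r^2$, \eqref{eq:step} gives
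\[
V_{l+1}\ge V_l\exp(Y_l-\beta C_1r^2),\qquad Y_l=2\beta\frac{\eps_l}\eps\ip{\xi_l}{z_l-w},
\]
where $C_1$ depends only on $\rho$ and $M$.

Choose $\beta\ge1$ with $\beta^2\sigma_0^2/6\ge\beta C_1+1$. Then choose $r_0$ so that $8\beta Mr_0\le1$, $\beta\sigma_0r_0\le1$, and the covariance bound holds within distance $5r_0$ of $\cC$. Given $\cF_l$, the variable $Y_l$ has mean zero and second moment at least $\beta^2\sigma_0^2r^2$, and $|Y_l|\le1$. We use $e^y\ge1+y+y^2/3$ on $[-1,1]$ and $1+y\ge e^{y/2}$ on $[0,1]$ to obtain
\[
\E[V_{l+1}\mid\cF_l]\ge V_l\exp\big(\beta^2\sigma_0^2r^2/6-\beta C_1r^2\big)\ge e^{r^2}V_l .
\]
Thus $e^{-(l-i)r^2}V_l$ is a submartingale when stopped at the first $l$ for which $|z_l-w|\le r$, or $|z_l-w|\ge4r$, or $l=i+n$. Its initial value is at least $x=\exp(-4\beta r^2/\eps)$. Its final value is at most $1$ in the first case, and at most $x^4$ in the other two. The probability of the first case is therefore at least $x-x^4$. This is at least $x^2$, because $x\le e^{-4}$.
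\end{proof}

We call an application of the lemma a \emph{stage}, with center $w$ and radius $r$. Stages can be chained by conditioning at the successive hitting times. If their radii are $r_1,\dots,r_J$, then all of them succeed, within $CJ/\eps$ steps, with probability at least
\begin{equation}\label{eq:chain}
\exp\Big(-\frac{8\beta}\eps\sum_{j=1}^Jr_j^2\Big).
\end{equation}

\subsection{Geometry Near a Critical Component}

\begin{lemma}\label{lem:geom}
In cases (ii) and (iii), $\cC$ has finitely many connected components. Each component $K$ has the following properties.
\begin{enumerate}
\item[(a)] Any two points of $K$ are joined in $K$ by a path of length at most $C$, and $\varphi=f$ has a constant value $c$ on $K$.
\item[(b)] There are $\kappa\in(0,1]$ and a neighborhood $\cU$ of $K$ on which
\[
\dist(y,K)\le C|\nabla\varphi(y)|^\kappa,\qquad|\varphi(y)-c|\le C|\nabla\varphi(y)|^{2\kappa}.
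\]
\item[(c)] If $z^\circ\in K$ is not a local minimizer of $f$, then there is $m>0$ such that, for all small $s>0$,
\[
\mu(s):=c-\min_{|y-z^\circ|\le s}\varphi(y)\ge\eta s^m .
\]
\end{enumerate}
In case (ii), $K$ is a single point, $\kappa=1$ and $m=2$.
\end{lemma}

\begin{proof}
Given (a), the second bound in (b) follows from the first, since $|\varphi(y)-c|\le\frac L2\dist(y,K)^2$. In (c), the function $\mu$ is continuous, and $\mu(s)>0$ for $s>0$ because $\varphi\le f$.

\emph{Case (ii).} Nondegenerate critical points are isolated, so $\cC$ is finite. For $y$ near $z^*\in\cC$, nondegeneracy and \eqref{eq:moreau} give
\[
|y-z^*|\le|y-P(y)|+|P(y)-z^*|\le C|\nabla\varphi(y)|,
\]
which is (b). For small $s$, a minimizer $y_s$ in the definition of $\mu(s)$ differs from $z^\circ$, so it is not critical. It therefore lies on the sphere of radius $s$, and $|\nabla\varphi(y_s)|\ge s/C$. Moving from $y_s$ in the direction $-\nabla\varphi(y_s)$ shows that the lower right derivative of $\mu$ at $s$ is at least $s/C$. Hence $\mu(s)\ge s^2/(2C)$.

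\emph{Case (iii).} The graph of $f$ over $\cZ$ is compact and subanalytic. By the standard closure properties, $\cC$ is subanalytic, and so are $\varphi$, $|\nabla\varphi|$, $\dist(\cdot,\cC)$ and $\mu$ on closed balls or intervals. We use two facts from \citet{bm}. First, a compact subanalytic set has finitely many components, and any two points of a component are joined in it by a path of uniformly bounded length. Second, if $F_1,F_2$ are continuous subanalytic functions on a compact subanalytic set and $F_1^{-1}(0)\subset F_2^{-1}(0)$, then $|F_2|\le C|F_1|^\kappa$ for some $\kappa\in(0,1]$ (the {\L}ojasiewicz inequality).

The first fact gives (a), since $\nabla\varphi=0$ along the paths. The second, applied to $|\nabla\varphi|$ and $\dist(\cdot,\cC)$, gives (b). Applied to $\mu(s)$ and $s$, it gives (c).
\end{proof}

\subsection{Excluding Components That Contain a Non-Minimizer}

By Lemma~\ref{lem:geom}(a), $f(\cC)$ is finite, so part (i) applies. Since $|z_{i+1}-z_i|\to0$, the set of limit points is connected. Hence almost surely $\dist(z_i,K)\to0$ for one component $K$.

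Fix a component $K$ containing a point $z^\circ$ that is not a local minimizer of $f$. Fix $i_0$, and let
\[
E=\{z_i\in\cU\text{ for all }i\ge i_0,\ \text{and }\dist(z_i,K)\to0\}.
\]
We show that $\prob(E)=0$.

\paragraph{Step 1: a floor.}
By Lemma~\ref{lem:geom}(b), we can choose $A\ge\max\{2M^2,1/(4\lambda)\}$ such that, for $y\in\cU$ and $\eps>0$,
\[
\varphi(y)\le c-A\eps^\kappa\quad\Longrightarrow\quad|\nabla\varphi(y)|^2\ge4C_0\eps .
\]
Call a time $i$ \emph{low} if $\varphi(z_i)\le c-2A\eps_i^\kappa$. Suppose that $i\ge i_0$ is low and $\eps_i\le1$. On $E$ there is a first $j>i$ with $\varphi(z_j)>c-A\eps_i^\kappa$. For these $i$ and $j$, all terms of the sum in \eqref{eq:descent} are nonnegative, so $W_i>A\eps_i^\kappa\ge2M^2\eps_i$. By Lemma~\ref{lem:descent}, $\prob(E\mid\cF_i)\le e^{-1}$ at every such time.

On the other hand, L\'evy's zero--one law gives $\prob(E\mid\cF_i)\to1$ almost surely on $E$. Therefore
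\begin{equation}\label{eq:floor}
\text{almost surely on $E$, there are only finitely many low times.}
\end{equation}

\paragraph{Step 2: a target below the floor.}
Let $\eps$ be small. By Lemma~\ref{lem:geom}(c), for $s=C\eps^{\kappa/m}$ there is a point $y$ with $|y-z^\circ|\le s$ and $\varphi(y)\le c-4A\eps^\kappa$. Put
\[
w=P(y),\qquad h=\nabla\varphi(y)\in\partial f(w),\qquad D=c-f(w),\qquad r=\sqrt{\lambda D}.
\]
Then $|w-z^\circ|\le2s$ and $|h|\le Ls$. Since $D=c-\varphi(y)+\frac\lambda2|h|^2$, we have
\[
4A\eps^\kappa+\tfrac\lambda2|h|^2\le D\le Cs^2 .
\]
It follows that $\sqrt\eps\le r\le Cs$ and $\lambda|h|\le2r$. If $|z-w|\le r$, then
\[
\varphi(z)\le f(w)+\frac{r^2}{2\lambda}=c-\frac D2\le c-2A\eps^\kappa .
\]
Hence any time $j$ with $\eps_j\le\eps$ and $|z_j-w|\le r$ is low.

Suppose that the current iterate is within a small distance $d$ of $z^\circ$. Let $J\ge0$ be the least integer with $2^{J+1}r\ge d+2s$. The stages with center $w$ and radii $2^Jr,2^{J-1}r,\dots,r$ satisfy the geometric hypotheses of Lemma~\ref{lem:steer}, and lead to a low time. Their squared radii sum to at most $C(d^2+s^2)$. We call them the \emph{final stages}.

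Call a time $i$ \emph{ready} if $z_i\in\cU$ and $|g_i|^2\le8C_0\eps_i$. At a ready time, $\dist(z_i,K)\le C\eps_i^{\kappa/2}$.

\paragraph{Step 3: case (ii).}
We first show that almost surely on $E$ there are infinitely many ready times. Otherwise $|g_l|^2>8C_0\eps_l$ for all large $l$. Letting $j\to\infty$ in \eqref{eq:descent} then gives, for large $i$,
\[
T_i:=\frac18\sum_{l\ge i}\eps_l|g_l|^2\le\varphi(z_i)-c+W_i .
\]
We also have $T_i\ge C_0\,i\,\eps_{2i}^2\ge\eta\,i^{1-2\gamma}$. Since $W_i=O(i^{-\gamma}\log i)$ and $\gamma<1$, it follows that $W_i=o(T_i)$. By Lemma~\ref{lem:geom}(b) with $\kappa=1$,
\[
T_i\le2(\varphi(z_i)-c)\le C|g_i|^2=8C\,(T_i-T_{i+1})/\eps_i .
\]
So $T_i=O(\exp(-\eta\,i^{1-\gamma}))$, which contradicts the lower bound on $T_i$.

At a large ready time $i$, run the final stages with $\eps=\eps_i$. Here $K=\{z^\circ\}$, and both $d$ and $s$ are $O(\sqrt\eps)$. There are thus $O(1)$ stages. They take $O(i^\gamma)=o(i)$ steps, during which the step sizes stay in $[\eps/2,\eps]$. By \eqref{eq:chain}, the conditional probability of a low time at or after $i$ is at least a constant $\eta>0$.

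Let $B_n$ be the event that there is a low time at or after $n$. We have shown that, almost surely on $E$, $\prob(B_n\mid\cF_i)\ge\eta$ for infinitely many $i$. By L\'evy's law, every $B_n$ occurs almost surely on $E$. Together with \eqref{eq:floor}, this gives $\prob(E)=0$.

\paragraph{Step 4: case (iii).}
Divide time into consecutive blocks, where the block starting at $t$ has length $2\lceil\eps_t^{-2}\rceil$. Consider a late block and put $\eps=\eps_t$. Its length is polylogarithmic in $t$, and its step sizes lie in $[\eps/2,\eps]$.

On $E$, if the first half of the block has no ready time, then by \eqref{eq:descent} $\varphi$ decreases by at least $C_0/4-W_t$ over that half. Since $\varphi(z_i)$ converges, almost surely on $E$ every late block has a ready time in its first half.

At the first such time, the iterate is within $d=C\eps^{\kappa/2}$ of $K$, and we may take $d\ge\sqrt\eps$. So it is within $2d$ of a point $w_1$ in a fixed finite $d$-net of $K$. By Lemma~\ref{lem:geom}(a), there are points $w_1,\dots,w_{J'}=z^\circ$ in $K$, with consecutive distances at most $d$ and $J'\le C/d$. Each satisfies $0\in\partial f(w_j)$. Run stages of radius $d$ with these centers, followed by the final stages.

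There are $O(\eps^{-1/2})$ stages in all. They take $O(\eps^{-3/2})$ steps, so they end within the block. Their squared radii sum to at most
\[
C(d+s^2)\le C\eps^\delta,\qquad \delta=\min\{\kappa/2,\,2\kappa/m\}>0 .
\]
By \eqref{eq:chain}, they produce a low time with conditional probability at least $\exp(-C\eps_t^{\delta-1})$. For our step sizes $\eps_t^{\delta-1}=o(\log t)$, so this probability exceeds $t^{-1/2}$ for large $t$.

These bounds have an infinite sum over the blocks. Apply the conditional Borel--Cantelli lemma along the stopping times given by the first ready time in the first half of each block, or the midpoint if there is none. It shows that almost surely on $E$ there are infinitely many low times. By \eqref{eq:floor}, $\prob(E)=0$.

\subsection{Local Maximality and the Rate}

Taking a union over $i_0$ and over the components, we conclude that almost surely the iterates approach a component $K$ all of whose points are local minimizers of $f$. Let $c$ be the value of $f$ on $K$.

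On a neighborhood of $K$ we have $f\ge c$. A point near $K$ with $f\le c$ is therefore a local minimizer, so it is critical and belongs to $K$. Thus $K$ is both open and closed in $\{f\le c\}$. Let $(\theta^*,v^*)\in K$. The segment $\{\theta^*\}\times I(\theta^*)$ lies in $\{f=c\}$ and meets $K$, so it is contained in $K$.

Now let $\theta'_n\to\theta^*$ in $\Theta$ with $\Phi(\theta'_n)\ge\Phi(\theta^*)$, and choose $v'_n\in I(\theta'_n)$. The points $(\theta'_n,v'_n)$ lie in $\{f\le c\}$ and accumulate only on that segment. Hence they belong to $K$ for large $n$, and $\Phi(\theta'_n)=\Phi(\theta^*)$. So $\theta^*$ is a local maximum, which proves (iii). In case (ii), $K$ is a single point $z^*$. Then $\theta'_n=\theta^*$ for large $n$, so the maximum is strict, and $z_i\to z^*$.

It remains to prove the rate in (ii). Put $D_l=\varphi(z_l)-c$. Since $\varphi\ge f\circ P$, the point $z^*$ is a local minimizer of $\varphi$. A gradient step of length $|g_l|/L$ and Lemma~\ref{lem:geom}(b) then give, for large $l$,
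\[
|g_l|^2/(2L)\le D_l\le C|g_l|^2,\qquad|z_l-z^*|^2\le CD_l .
\]
Fix a large $j$ and let $u=C'\eps_j\log j$. Choose the constant $C'$ so that, for $l\in[j/2,j]$, we have $W_l\le u$, and $D_l\ge u$ implies $|g_l|^2\ge8C_0\eps_l$.

Suppose that $D_l\ge2u$ and that $D$ stays above $D_l/2$ for the next $n$ steps, all within $[j/2,j]$. Then \eqref{eq:descent} gives $0\le D_l-\eta n\eps_jD_l+u$, so $n\le C/\eps_j$. After $O(\log j)$ such halvings, which take $o(j)$ steps, $D$ has fallen below $2u$. Apply \eqref{eq:descent} from the last time $i\in[j/2,j]$ with $D_i\le2u$. This gives $D_j\le3u+C_0\eps_i^2=O(j^{-\gamma}\log j)$, and completes the proof.\qed

\section{Proof of Theorem \ref{thm:batch}}\label{app:batch}

We use the following special case of Theorem 3.2 of \citet{ddkl}. Let $\theta_{i+1}=\theta_i+\eps_i(y_i+\xi_i)$ be a sequence in a compact set $\Theta$, with $\sum_i\eps_i=\infty$ and $\sum_i\eps_i^2<\infty$. Let $\cG$ be a convex-valued map on $\Theta$, and let $\Phi$ be bounded and continuous. Suppose that:
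\begin{enumerate}
\item $y_i$ is bounded and $\sum_i\eps_i\xi_i$ converges;
\item $\dist(y_i,\cG(\bar\theta))\to0$ along every subsequence on which $\theta_i\to\bar\theta$;
\item $\Phi(\cG^{-1}(0))$ has empty interior;
\item along every absolutely continuous solution of $\dot\theta\in\cG(\theta)$, the function $\Phi$ is nondecreasing, and it is nonconstant unless $0\in\cG(\theta(0))$.
\end{enumerate}
Then $\Phi(\theta_i)$ converges and every limit point lies in $\cG^{-1}(0)$.

Take $\cG(\theta)=\{G(\theta,v):v\in I(\theta)\}-N_\Theta(\theta)$. The reward has no mass in the interior of $I(\theta)$, so $G(\theta,\cdot)$ is affine on $I(\theta)$ and $\cG(\theta)$ is convex. By Proposition~\ref{prop:lift}, the zeros of $\cG$ are the stationary points. Condition 3 is Proposition~\ref{prop:sard}.

Write $\theta_{i+1}=\theta_i+\eps_i(\hat G_i(\tilde v_i)-\omega_i)$, where $\omega_i\in N_\Theta(\theta_{i+1})$ and $|\omega_i|\le|\hat G_i(\tilde v_i)|\le2bB/\alpha$. Let $y_i$ be the conditional mean of $\hat G_i(\tilde v_i)-\omega_i$ given the past $\cF_i$, and let $\xi_i$ be the remainder. Condition 1 holds almost surely, by the convergence theorem for $L^2$-bounded martingales.

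For condition 2, the identity $(v-R)_+=\int_{-b}^v\mathbf 1_{R\le u}\,du$ gives
\[
\E\Big[\sup_{|v|\le b}|\hat G_i(v)-G(\theta_i,v)|\ \Big|\ \cF_i\Big]\le\frac{2bB}{\alpha\sqrt{n_i}} .
\]
Let $\theta_i\to\bar\theta$ along a subsequence, and write $I(\bar\theta)=[v^-,v^+]$. For each $\delta>0$,
\[
\prob^{\bar\theta}(R\le v^--\delta)<\alpha<\prob^{\bar\theta}(R\le v^++\delta).
\]
By continuity in $\theta$ and Chebyshev's inequality, $\dist(\tilde v_i,I(\bar\theta))\to0$ in conditional probability. As $G$ is uniformly continuous on $\cZ$, the conditional mean of $\hat G_i(\tilde v_i)$ approaches the convex set $G(\bar\theta,I(\bar\theta))$. Moreover, for every $\theta'\in\Theta$,
\[
\ip{\omega_i}{\theta'-\theta_i}\le\ip{\omega_i}{\theta_{i+1}-\theta_i}\le C\eps_i .
\]
So every limit point of $\E[\omega_i\mid\cF_i]$ along the subsequence lies in $N_\Theta(\bar\theta)$. This proves condition 2.

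For condition 4, consider a time $t>0$ at which $\theta(\cdot)$ and $\Phi(\theta(\cdot))$ are differentiable and $\dot\theta(t)=G(\theta(t),v)-\omega$, with $v\in I(\theta(t))$ and $\omega\in N_\Theta(\theta(t))$. Almost every $t$ is of this kind, because $\Phi$ is Lipschitz. At $s=t$, the function $\Phi(\theta(s))-\Psi(\theta(s),v)$ has a minimum and $\ip\omega{\theta(s)}$ has a maximum. Therefore
\[
\frac d{dt}\Phi(\theta(t))=\ip{G(\theta(t),v)}{\dot\theta(t)}=|\dot\theta(t)|^2 .
\]
Thus $\Phi$ is nondecreasing along the solution. If it is constant, then so is the solution, and $0\in\cG(\theta(0))$.\qed

\section{Example: Why a Noise Condition Is Needed}\label{app:example}

Let $\Theta=[-4,4]$, and let $Y\in\{0,1\}$ satisfy $\prob^\theta(Y=1)=(2-\cos\theta)/4$. Given $Y=y$, let $R$ have density $(2+yx)/4$ on $[-1,1]$.

The score is bounded, and $R$ has a positive density that is smooth in $(x,\theta)$. So the regularity assumptions of Theorem 5 of \citet{tgm} hold. The CVaR is strictly increasing in $\prob^\theta(Y=1)$. Hence $\theta=0$ is a strict minimum, and the asymptotically stable equilibria are $\pm\pi$.

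At $\theta=0$ the score vanishes for every outcome. Started there, \texttt{CVaRSGD} has zero bias and never moves. Convergence to local maxima therefore does not follow from the hypotheses of that theorem. The same happens to $\theta_i$ in Algorithm~\ref{alg} with $a=0$ and $\sigma=0$, although the problem is tame. So Assumption~\ref{as:noise} cannot simply be omitted from Theorem~\ref{thm:main}.

\end{document}
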